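\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,pifont,cite,bm,url}
\usepackage{algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\interior}{int}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cK}{{\cal K}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cG}{{\cal G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
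\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\zero}{\mathbf{0}}

\title{Conic Descent Without a Norm:\\ Matching the Best Preconditioner\\ Without Finding It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of conic descent depends on how its search directions are normalized, and Li and Giannakis asked how the best preconditioner can be found. This paper gives a two-part answer. Over the semidefinite cone, no polynomial-time algorithm finds it within any constant factor, unless the randomized exponential time hypothesis fails. Its convergence rate can nevertheless be attained on every pointed cone, up to an absolute constant. The resulting method, \underline{o}ver\underline{s}hooting \underline{co}nic descent (OSCO), changes the two step sizes of conic descent. It uses no norm and no smoothness constant, stores a constant number of vectors, and accepts \emph{any} descent direction in the cone, however poor. At each accuracy it competes with the preconditioner that is best for the corresponding sublevel set, and it stops with an exactly dual feasible gradient that certifies the primal error. For semidefinite least squares with positive measurements, this gives a rate free of any condition number. For semidefinite programs with a unique rank-one solution, the same algorithm is always faster than $1/k$.
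\end{abstract}

\section{Introduction}\label{sec.intro}

The subject of this paper is the conic problem
\begin{align}\label{eq.prob}
f^*:=\min_{\bx\in\mathbb{R}^d} f(\bx)\quad\text{s.t.}~~\bx\in\cK
\end{align}
with $f$ convex and differentiable, and $\cK$ a convex cone. The leading example is the positive semidefinite (PSD) cone, for which both projection and storage of the variable can be prohibitive.

Conic descent (CD) \cite{duchi2020} carries the Frank--Wolfe (FW) method \cite{frank1956,jaggi2013} over to \eqref{eq.prob}. It alternates a minimization along the current ray with a line search along the steepest unit-norm direction in $\cK$. On the PSD cone this direction comes from one eigenvector, and the iterate can be replaced by its measurements and a sketch \cite{yurtsever2021}. CD and its momentum variant MOCO \cite{li2023} have error ${\cal O}(L\|\bx^*\|^2/k)$ after $k$ iterations, where $L$ is the smoothness constant in the chosen norm.

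That norm is not part of \eqref{eq.prob}. On a compact set FW needs no norm, and it automatically enjoys the bound given by the most favorable one \cite{jaggi2013}. On a cone this property is lost: a change of variables that preserves $\cK$ can slow CD down by an arbitrary factor. Li and Giannakis \cite{li2023} proposed preconditioning as a means to speed up dual convergence, and left the choice of the best preconditioner open. They also pointed out that their primal error bound cannot be evaluated, because it contains $\|\bx^*\|$. On the nonnegative orthant, preconditioning amounts to rescaling columns. On the PSD cone there are infinitely many columns, and they cannot be rescaled independently.

Competing with a preconditioner chosen in hindsight has been studied for unconstrained gradient descent, by searching for it \cite{kunstner2023} or learning it online \cite{gao2024}. The choice of normalization for homogeneous conic systems is studied in \cite{belloni2009b}, and a scale-invariant method for nonnegative least squares is given in \cite{diakonikolas2022}. Our method never forms a preconditioner. It also asks less of its subproblem than inexact or lazy FW variants \cite{locatello2017,braun2017}, which need directions of guaranteed quality. Cutting-plane methods \cite{vaidya1996} accept arbitrary directions too, but their iteration counts grow with the dimension and their memory is quadratic in it.

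The closest earlier idea is the perceptron \cite{novikoff1962}, along with its versions for conic systems \cite{belloni2009a} and for optimization with a separation oracle \cite{dadush2022}. These methods normalize cuts in a Euclidean norm, and their bounds involve the radius of an inscribed ball. We borrow Novikoff's way of playing a first-order gain against a second-order loss. Here the role of the norm is taken by a gauge built from the objective, so that one run can be compared with all preconditioners at once.

The contributions are as follows.
\begin{enumerate}
\item[\ding{118}] OSCO attains the guarantee of the best preconditioner for each sublevel set, up to an absolute constant (Theorem \ref{thm.main}). If the solution is unique, its asymptotic constant is at most a fixed multiple of the CD constant minimized over all preconditioners (Corollary \ref{cor.main}).
\item[\ding{118}] Any descent direction in $\cK$ suffices. The final gradient lies exactly in the dual cone and certifies the primal error without a bound on $\bx^*$. The worst-case number of oracle calls is of optimal order (Theorem \ref{thm.lower}).
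\item[\ding{118}] For semidefinite least squares, the best constant has an exact formula (Theorem \ref{thm.roof}), while a preconditioner that approaches it is hard to compute (Theorem \ref{thm.hard}).
\item[\ding{118}] With the memory footprint of CD, OSCO has a condition-free rate for positive measurements (Corollary \ref{cor.acute}) and faster rates for rank-one solutions (Theorem \ref{thm.rank1}).
\end{enumerate}

\textbf{Notational conventions}. Vectors and matrices are set in bold. The dual cone is $\cK^*=\{\bg:\ip{\bg}{\bv}\ge0~\forall\bv\in\cK\}$. We write $\cX_\delta=\{\bx\in\cK:f(\bx)\le f^*+\delta\}$ for sublevel sets, and $D_f(\by,\bx)=f(\by)-f(\bx)-\ip{\nabla f(\bx)}{\by-\bx}$. The norm $\|\cdot\|_2$ is Euclidean, and $\|\cdot\|_1$ is the $\ell_1$ norm of a vector or the trace norm of a matrix. The PSD cone of order $n$ is $\mathbb{S}^n_+$. The notation ${\cal O}(\cdot)$ hides only absolute constants.

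\section{Understanding Preconditioners Geometrically}

This section fixes the setting, defines the benchmark, and derives the algorithm from it.

\subsection{Basic assumptions}

The next two assumptions are in force throughout.

\begin{assumption}[Cone]\label{as.cone}
$\cK\neq\{\zero\}$ is a closed convex cone that contains no line.
\end{assumption}

\begin{assumption}[Objective]\label{as.obj}
$f:\mathbb{R}^d\to\mathbb{R}$ is convex and differentiable, and its sublevel sets in $\cK$ are bounded. A number $\Delta>0$ with $\Delta\ge f(\zero)-f^*$ is known.
\end{assumption}

Boundedness is the no-recession condition of \cite{duchi2020}. For a nonnegative loss one can take $\Delta=f(\zero)$. The cone is accessed only in the following way.

\begin{definition}[Descent oracle]
Given $\bg$, the oracle returns some $\bv\in\cK$ with $\ip{\bg}{\bv}<0$, or correctly reports that $\bg\in\cK^*$.
\end{definition}

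The choice of $\bv$ may be adversarial. The CD subproblem, in any norm, is such an oracle. For $\cK=\mathbb{S}^n_+$, any vector with a negative Rayleigh quotient provides an answer.

\subsection{What the best preconditioner achieves}

To keep the CD subproblem an eigenvector computation, a preconditioner should map the PSD cone onto itself. It is then a congruence $\bX=\bP\mathbf{Y}\bP^\top$, and the trace of $\mathbf{Y}$ equals $\ip{\bW}{\bX}$ with $\bW=(\bP\bP^\top)^{-1}$. Geometrically, preconditioning tilts the hyperplane that truncates the cone.

For a general cone we therefore call any $\bw\in\interior\cK^*$ a \emph{preconditioner}. Preconditioned CD searches over $\{\bv\in\cK:\ip{\bw}{\bv}\le1\}$. Let $L_\bw\in[0,\infty]$ be the least constant with
\begin{align}\label{eq.Lw}
D_f(\bx+\bu,\bx)\le\tfrac{1}{2}L_\bw\ip{\bw}{\bu}^2\quad\forall\,\bx,\bu\in\cK .
\end{align}
It is at most the Lipschitz constant of $\nabla f$ in any norm that agrees with $\ip{\bw}{\cdot}$ on $\cK$. The primal analysis in \cite{li2023} uses smoothness only through \eqref{eq.Lw}, and gives the error bound $2L_\bw\ip{\bw}{\bx^*}^2/(k+1)$. Our benchmark is
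\begin{align}\label{eq.B}
B(\delta):=\inf_{\bw\in\interior\cK^*}L_\bw R_\bw(\delta)^2,\quad
R_\bw(\delta):=\max_{\bx\in\cX_\delta}\ip{\bw}{\bx}.
\end{align}
When the solution is unique, $B(0)$ is precisely the CD constant for the best preconditioner chosen with knowledge of $\bx^*$.

A scalar change of units leaves this constant unchanged, as observed in \cite{li2023}. Other preconditioners can matter a great deal, and not only in the bounds.

\begin{proposition}\label{prop.slow}
For each $\sigma\in(0,1)$ there is a least-squares problem on $\mathbb{R}^4_+$, with $\Delta=2$ and $B(4\Delta)={\cal O}(1)$, on which CD and MOCO have error at least $1/2$ at every iteration $k\le1/(6\sigma)$. Here both methods start at $\zero$, use the $\ell_1$ norm, and solve their subproblems at vertices.
\end{proposition}

The next lemma tells us where good preconditioners are. It is a smooth counterpart of Freund's duality between primal and dual level sets \cite{freund2003}.

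\begin{lemma}\label{lem.grad}
For every $\delta>0$ and $\bw\in\interior\cK^*$ there is $\bar\bx\in\cX_\delta$ such that $\bg=\nabla f(\bar\bx)$ lies in $\interior\cK^*$, $\ip{\bg}{\bar\bx}\le\delta/2$, and $L_\bg R_\bg(\delta)^2\le9L_\bw R_\bw(\delta)^2$.
\end{lemma}

Up to a constant, then, the best preconditioner is a gradient of $f$. If $\bar\bx\ne\zero$, then $\ip{\nabla f(\bar\bx)}{\bar\bx}>0$, so $\bar\bx$ lies beyond the minimizer of its ray. Exact ray minimization never stops at such a point. This suggests overshooting.

\subsection{The OSCO algorithm}

For a level $\tau>0$ and $\bs\in\cK\setminus\{\zero\}$, define
\begin{align}\label{eq.psi}
\Psi_\tau(\bs):=\min_{\eta>0}~\big\{f(\eta\bs)-\tau\ln\eta\big\}.
\end{align}

\begin{lemma}\label{lem.psi}
i) The minimizer $\eta$ in \eqref{eq.psi} exists and is unique, and $\bx=\eta\bs$ satisfies $\ip{\nabla f(\bx)}{\bx}=\tau$ and $\Psi_\tau(\bx)=f(\bx)$.
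ii) The function $\exp(\Psi_\tau/\tau)$ is convex and positively homogeneous on $\cK\setminus\{\zero\}$.
iii) For $\bv\in\cK\setminus\{\zero\}$ and $c>0$, exactly one $\theta>0$ satisfies $\Psi_\tau(\bs+\theta\bv)=\Psi_\tau(\bs)+c$.
\end{lemma}

By ii), the objective supplies its own gauge on the cone. OSCO, given in Alg.~\ref{alg.osco}, measures its steps in this gauge. Like CD, it rescales the current point and adds a multiple of one direction. Both steps overshoot. The ray step stops where the complementarity slack equals $\tau$ rather than $0$. The step along $\bv_k$ passes the minimum of $\Psi_\tau$ and continues until $\Psi_\tau$ has \emph{increased} by $\tau/T$.

We call one execution of the inner loop a \emph{run}, and say that it \emph{fails} if all $T$ oracle calls return a direction.

\begin{algorithm}[t]
\caption{\textbf{O}ver\textbf{s}hooting \textbf{co}nic descent (OSCO)}\label{alg.osco}
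\begin{algorithmic}[1]
\State \textbf{Input:} $\epsilon\in(0,\Delta]$; set $J=\lceil\log_2(\Delta/\epsilon)\rceil$
\State query $\nabla f(\zero)$; if it lies in $\cK^*$, \textbf{return} $\zero$; otherwise let $\bar\bx$ be the returned direction
\For{$j=0,1,\dots,J$}
  \For{$T=1,2,4,\dots$}
    \State $\tau=\tau_j:=2^{-j}\Delta$, \ $\bs_0=\bar\bx$
    \For{$k=0,1,\dots,T-1$}
      \State $\bx_k=\eta_k\bs_k$, with $\eta_k$ the minimizer in \eqref{eq.psi}
      \State query $\nabla f(\bx_k)$
      \If{$\nabla f(\bx_k)\in\cK^*$}
        \State $\bar\bx=\bx_k$; proceed to the next $j$
      \EndIf
      \State let $\bv_k$ be the returned direction
      \State $\bs_{k+1}=\bs_k+\theta_k\bv_k$, with $\theta_k>0$ such that
      \Statex \hspace{7em}$\Psi_\tau(\bs_{k+1})=\Psi_\tau(\bs_k)+\tau/T$
    \EndFor
  \EndFor
\EndFor
\State \textbf{Return:} $\bar\bx$
\end{algorithmic}
\end{algorithm}

\textbf{Why overshooting helps.} Along a descent direction, $\Psi_\tau$ can only increase through curvature. An increase of $\tau/T$ therefore forces a step of $\bw$-mass at least of order $\sqrt{\tau/(TL_\bw)}$, for every $\bw$ simultaneously. Masses add up in a cone, so a failed run accumulates mass of order $\sqrt{\tau T/L_\bw}$. Meanwhile $\Psi_\tau$ grows by only $\tau$, which keeps the iterates nearly optimal and their mass below $R_\bw(4\tau)$. For large $T$ the oracle must run out of descent directions.

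\section{Primal-Dual Convergence of OSCO}

\subsection{Stopping criterion}

CD keeps complementary slackness exact and approaches dual feasibility. OSCO does the opposite. If $\bx\in\cK$ and $\nabla f(\bx)\in\cK^*$, convexity gives
\begin{align}\label{eq.cert}
f(\bx)-f^*\le\ip{\nabla f(\bx)}{\bx-\bx^*}\le\ip{\nabla f(\bx)}{\bx}.
\end{align}
The right-hand side is computable, and it equals $\tau_j$ at the end of phase $j$. No estimate of $\bx^*$ is involved.

\subsection{Analysis of one run}

The first step is to confine the iterates and their scale.

\begin{lemma}\label{lem.confine}
Consider a failed run at level $\tau$, and define $\eta_T$ and $\bx_T$ from $\bs_T$ as in Alg.~\ref{alg.osco}. Then $\bx_k\in\cX_{4\tau}$ and $\eta_T/\eta_k\ge1/41$ for all $0\le k\le T$.
\end{lemma}

The ray step can absorb the radial part of a move, so only curvature across rays needs to be paid in full. This is captured by
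\begin{align}\label{eq.omega}
\omega_\tau(\bx,\bu):=\inf_{\alpha\ge0}\Big\{D_f\Big(\frac{\bx+\bu}{1+\alpha},\bx\Big)+\frac{\tau\alpha^2}{2}\Big\}.
\end{align}
The choice $\alpha=0$ shows that $\omega_\tau(\bx,\bu)\le D_f(\bx+\bu,\bx)$. Call $\bw\in\cK^*$ \emph{$\tau$-admissible} if $\ip{\bw}{\bx}\le1$ on $\cX_{4\tau}$.

\begin{lemma}\label{lem.fail}
If a run with level $\tau$ and budget $T$ fails, then for every $\tau$-admissible $\bw$ there are $\bx\in\cX_{4\tau}$ and $\bu\in\cK$ with
\begin{align*}
\ip{\bw}{\bu}\le41/T\quad\text{and}\quad\omega_\tau(\bx,\bu)\ge\tau/T .
\end{align*}
\end{lemma}

\subsection{Matching the best preconditioner}

Let $C(\tau)$ be the infimum of all $C$ for which some $\tau$-admissible $\bw$ satisfies
\begin{align}\label{eq.C}
\omega_\tau(\bx,\bu)\le\tfrac12C\ip{\bw}{\bu}^2\quad\forall\,\bx\in\cX_{4\tau},~\bu\in\cK .
\end{align}

\begin{theorem}[Primal-dual convergence]\label{thm.main}
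Under Assumptions \ref{as.cone} and \ref{as.obj}, and for every descent oracle, OSCO terminates with a point $\bar\bx\in\cK$ such that
\begin{align*}
\nabla f(\bar\bx)\in\cK^*,\qquad f(\bar\bx)-f^*\le\ip{\nabla f(\bar\bx)}{\bar\bx}\le\epsilon .
\end{align*}
With $c_0=3364$, its number of oracle calls obeys
\begin{align}\label{eq.main}
N(\epsilon)\le1+\sum_{j=0}^J\Big(1+c_0\frac{C(\tau_j)}{\tau_j}\Big),
\end{align}
and $C(\tau)\le B(4\tau)$ for all $\tau>0$.
\end{theorem}

Each term of \eqref{eq.main} may use a different preconditioner. The comparison with a single one takes a simpler form.

\begin{corollary}\label{cor.main}
We have $N(\epsilon)\le J+2+4c_0B(4\Delta)/\epsilon$, and
\begin{align*}
\limsup_{\epsilon\to0}~\epsilon N(\epsilon)\le4c_0B(0).
\end{align*}
If the solution is unique, then $B(0)=\inf_\bw L_\bw\ip{\bw}{\bx^*}^2$.
\end{corollary}

\textbf{Invariance and universality.} An invertible linear change of variables turns an execution of OSCO into an execution on the transformed problem, with another descent oracle. Every bound below may therefore be evaluated in the most favorable coordinates. The algorithm also adapts to weaker smoothness. Suppose that $D_f(\bx+\bu,\bx)\le H\ip{\bw}{\bu}^{1+\nu}$ on $\cX_{4\tau}\times\cK$, for some $\tau$-admissible $\bw$ and $\nu\in(0,1]$. Then Lemma \ref{lem.fail} shows that a run can fail only if $T^\nu\le41^{1+\nu}H/\tau$.

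\subsection{What cannot be improved}

One may ask for a better dependence on $B/\epsilon$, or for a bound by $B(0)$ at finite accuracy. A resisting oracle, in the spirit of \cite{jaggi2013,lan2013}, rules out both in the worst case.

\begin{theorem}[Lower bound]\label{thm.lower}
Fix $k\ge1$ and a deterministic method that makes at most $k$ calls to a descent oracle and outputs a nonnegative combination of the returned directions. There is an instance of \eqref{eq.prob} with a unique solution, $\Delta=1/2$, $B(0)\le1$ and $B(4\Delta)\le108k$, together with a descent oracle, on which the error of the method is at least $3/8$.
\end{theorem}

On these instances OSCO reaches error $1/4$ with ${\cal O}(k)$ calls.

\section{Memory Efficient OSCO for SDPs}

We now turn to semidefinite programs (SDPs), where the benchmark can be described exactly.

\subsection{Problem statement and implementation}

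Let $\cK=\mathbb{S}^n_+$ and
\begin{align}\label{eq.sdp}
f(\bX)=\tfrac12\|\cG(\bX)-\bz\|_2^2+\ip{\bC}{\bX},
\end{align}
where $\cG(\bX)=(\ip{\mathbf{G}_i}{\bX})_{i=1}^m$ for symmetric $\mathbf{G}_i$, and $\bC\succeq\zero$. The last term allows for a trace penalty. Assumption \ref{as.obj} remains in force.

The running sum $\mathbf{S}$ enters Alg.~\ref{alg.osco} only through $\by=\cG(\mathbf{S})$ and $c=\ip{\bC}{\mathbf{S}}$. The ray step is the positive root of
\begin{align*}
\|\by\|_2^2\,\eta^2-\big(\ip{\by}{\bz}-c\big)\eta-\tau=0 .
\end{align*}
The oracle looks for $\bv$ with $\bv^\top[\bC+\cG^*(\eta\by-\bz)]\bv<0$ and returns $\bv\bv^\top$. After a few inner products, $\theta_k$ is the root of a scalar equation. A sketch $\mathbf{S}\bm\Omega$ with $p$ columns is updated linearly and decoded as in \cite{yurtsever2021}. Restarts need one more copy of this state. Apart from the workspace of the oracle, the memory is ${\cal O}(m+np)$, as for CD. The $n\times n$ preconditioner appears only in the analysis.

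\subsection{The best preconditioner}

For $\bX\succeq\zero$, let
\begin{align}\label{eq.roof}
\Lambda(\bX):=\sup\Big\{\sum_j\|\cG(\bv_j\bv_j^\top)\|_2~:~\sum_j\bv_j\bv_j^\top=\bX\Big\},
\end{align}
where the sums are finite. This is a concave roof in the terminology of \cite{uhlmann2010}, and the next formula rests on the standard duality for roofs.

\begin{theorem}[Value of the best preconditioner]\label{thm.roof}
For \eqref{eq.sdp} and every $\delta\ge0$, $B(\delta)=\max_{\bX\in\cX_\delta}\Lambda(\bX)^2$.
\end{theorem}

For example, $\Lambda(\bX)=\|\cG(\bX)\|_2$ if $\bX$ has rank one, however large its trace may be. In general, computing a near-optimal preconditioner is intractable.

\begin{theorem}[Hardness]\label{thm.hard}
Fix $\kappa\ge1$ and $\delta\ge0$. Unless the randomized exponential time hypothesis (ETH) fails, no polynomial-time algorithm maps every rational instance of \eqref{eq.sdp} satisfying Assumption \ref{as.obj} to a matrix $\bW\succ\zero$ with $L_\bW R_\bW(\delta)^2\le\kappa B(\delta)$.
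\end{theorem}

Thus the guarantee of Theorem \ref{thm.main} cannot be obtained efficiently by first computing a preconditioner that meets the benchmark and then running CD.

\subsection{Convergence}

Call $\cG$ \emph{acute} if $\ip{\cG(\bU)}{\cG(\bV)}\ge0$ for all $\bU,\bV\succeq\zero$. This holds whenever all $\mathbf{G}_i\succeq\zero$, as in phase retrieval and quantum state tomography. It also holds for $\cG(\bX)=\mathrm{vec}(\bA\bX\bA^\top)$.

\begin{corollary}[Condition-free rate]\label{cor.acute}
Let $\cG$ be acute and $\Delta=\|\bz\|_2^2/2>0$. Let $r$ be the largest rank of a solution of \eqref{eq.sdp}. Then
\begin{align*}
N(\epsilon)={\cal O}\Big(\frac{n\|\bz\|_2^2}{\epsilon}\Big),\qquad
\limsup_{\epsilon\to0}\epsilon N(\epsilon)={\cal O}\big(r\|\bz\|_2^2\big).
\end{align*}
\end{corollary}

Neither bound involves the norm of $\cG$, the trace of a solution, or the number of measurements. For comparison, when all $\mathbf{G}_i\succeq\zero$, the natural whitening $\bW=\sum_i\mathbf{G}_i$ gives CD a bound with $m$ in place of $n$ or $r$.

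SDPs that are lifted from vector problems are meant to have rank-one solutions. In that case $C(\tau)$ tends to zero, and OSCO improves on the $1/k$ guarantee of CD with any fixed preconditioner. The objective need not be quadratic here.

\begin{theorem}[Rank-one solutions]\label{thm.rank1}
Let $\cK=\mathbb{S}^n_+$ with $n\ge2$, and let $\nabla f$ be $L$-Lipschitz with respect to the trace norm. Suppose that the solution $\bX^*$ is unique and has rank one, and put $t=\tr\bX^*$. Then the following hold, with $N_0$ independent of $\epsilon$.
\begin{enumerate}
\item[i)] $N(\epsilon)=o(1/\epsilon)$.
\item[ii)] If $f(\bX)-f^*\ge\frac\mu2\|\bX-\bX^*\|_1^2$ for feasible $\bX$ near $\bX^*$, then $N(\epsilon)\le N_0+{\cal O}\big(J+Lt/\sqrt{\mu\epsilon}\big)$.
\item[iii)] If the second smallest eigenvalue of $\nabla f(\bX^*)$ is $\gamma>0$, then $N(\epsilon)\le N_0+{\cal O}\big((1+Lt/\gamma)J\big)$.
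\end{enumerate}
\end{theorem}

On the spectrahedron, a linear rate under the gap condition in iii) is due to Garber \cite{garber2023}. Linear convergence without strict complementarity is obtained in \cite{garber2026}, using away and pairwise steps on the matrix iterate. What Theorem \ref{thm.rank1} adds is that its three rates hold for one algorithm, with arbitrary descent directions and no stored matrix.

\section{Conclusion}

The best preconditioner for conic descent is hard to find, but it does not have to be found. Overshooting in both steps attains its guarantee up to an absolute constant, tolerates arbitrary descent directions, and yields an exact dual certificate.

The results have limits. They count oracle calls, and assume exact scalar searches and an exact test for $\cK^*$. The number of Lanczos steps inside one call still depends on the conditioning. The constant $c_0$ is large and has not been optimized, and no numerical evidence is offered. Finally, when the sublevel sets are much larger than the solution, the bound of \cite{li2023} can be the smaller one at moderate accuracy. Interleaving the two methods retains both primal guarantees.

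\appendix

\subsection{Proof of Proposition \ref{prop.slow}}

Let $f(\bx)=\frac12\|\bA\bx-\bz\|_2^2$ with
\begin{align*}
\bA=\begin{bmatrix}1&0&2&0\\0&1&2&0\\0&0&2&0\\0&0&0&\sigma\end{bmatrix},\qquad
\bz=\begin{bmatrix}1\\1\\-1\\1\end{bmatrix}.
\end{align*}
Then $f(\zero)=2$ and $f^*=1/2$, while $f\ge1$ at feasible points with $x_4=0$. Let $\bw$ list the column sums of $\bA$. On the orthant, $\|\bA\bx\|_2\le\ip{\bw}{\bx}=\|\bA\bx\|_1\le2\|\bA\bx\|_2$. Hence $L_\bw\le1$ and $R_\bw(8)={\cal O}(1)$.

At iteration $k$, both methods minimize along the current ray and form a convex combination $\bg_k$ of the gradients at the ray minimizers seen so far. They pick $\bv_k\in\{\zero,\be_1,\dots,\be_4\}$ minimizing $\ip{\bg_k}{\cdot}$, and search exactly along $\bv_k$ with a nonnegative step. Since $\bg_0=-(1,1,2,\sigma)$, the first step leads to $\bA\bx=(\frac13,\frac13,\frac13,0)$.

We claim that until $\be_4$ is picked, the ray minimizer at iteration $k\ge1$ has $\bA\bx=(p,q,b,0)$ with
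\begin{align}\label{eq.inv}
\tfrac1{3k}\le b\le\tfrac13,\qquad p,q\in[b,1],\qquad p+q+b\ge1 .
\end{align}
This holds for $k=1$. Optimality along the ray reads
\begin{align}\label{eq.rayopt}
p(1-p)+q(1-q)=b(1+b).
\end{align}
If $\bv_k\in\{\zero,\be_3\}$, the point does not move, because $\partial_3f=2(p+q+b-1)\ge0$. If $\bv_k=\be_1$, the next ray minimizer has image $\eta(1,q,b,0)$, where $\eta=(1+q-b)/(1+q^2+b^2)$. By \eqref{eq.rayopt},
\begin{align*}
1-\eta=\frac{p(1-p)}{1+q^2+b^2}\in\Big[0,\frac{4b}3\Big].
\end{align*}
So $1/(\eta b)\le1/b+12/5$. Also, $\eta(1+q+b)\ge1$ is equivalent to $q\ge b^2$, which holds. The case $\bv_k=\be_2$ is symmetric, and \eqref{eq.inv} follows by induction.

By \eqref{eq.rayopt}, the first two entries of the gradient sum to $p+q-2\le-b$. One of the first two entries of $\bg_k$ is therefore at most $-1/(6k)$, while the fourth equals $-\sigma$. Thus $\be_4$ is not picked as long as $k<1/(6\sigma)$. \qed

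\subsection{Proof of Lemma \ref{lem.grad}}

Put $R=R_\bw(\delta)>0$, $\beta=\delta/(2R)$ and $h=f-\beta\ip{\bw}{\cdot}$. Let $\bx\in\cK$ have $f(\bx)=f^*+t\delta$ with $t>1$. Then $(1-1/t)\bx^*+\bx/t\in\cX_\delta$, so $\ip{\bw}{\bx}\le tR$ and
\begin{align*}
h(\bx)\ge f^*+t\delta/2>h(\bx^*).
\end{align*}
Hence $h$ attains its minimum over $\cK$ at some point $\bar\bx$ of the compact set $\cX_\delta$.

With $\bg=\nabla f(\bar\bx)$, the optimality conditions give $\bg-\beta\bw\in\cK^*$ and $\ip{\bg}{\bar\bx}=\beta\ip{\bw}{\bar\bx}\le\delta/2$. The first implies $\bg\in\interior\cK^*$ and $L_\bg\le L_\bw/\beta^2$. For $\bx\in\cX_\delta$, convexity yields $\ip{\bg}{\bx}\le f(\bx)-f(\bar\bx)+\ip{\bg}{\bar\bx}\le3\delta/2=3\beta R$. \qed

\subsection{Proof of Lemma \ref{lem.psi}}

A convex function with bounded sublevel sets grows at least linearly, so $f(\bx)\ge a\|\bx\|_2-b$ on $\cK$ for some $a>0$ and $b$.

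i) The function of $\eta$ in \eqref{eq.psi} is strictly convex and tends to $\infty$ at both ends of $(0,\infty)$. Its derivative vanishes exactly when $\ip{\nabla f(\eta\bs)}{\eta\bs}=\tau$. With $\bx$ in place of $\bs$, the minimizer is thus $\eta=1$.

ii) The set $\cK\setminus\{\zero\}$ is convex by Assumption \ref{as.cone}, and
\begin{align}\label{eq.gauge}
e^{\Psi_\tau(\bs)/\tau}=\inf_{t>0}~t\,e^{f(\bs/t)/\tau}.
\end{align}
The right-hand side is a partial minimum of the perspective of the convex function $e^{f/\tau}$. It is therefore convex and positively homogeneous.

iii) Let $h(\theta)=e^{\Psi_\tau(\bs+\theta\bv)/\tau}$. Being convex and finite on $[0,\infty)$, it is continuous on $(0,\infty)$ and satisfies $\limsup_{\theta\to0}h(\theta)\le h(0)$. From \eqref{eq.gauge} and $e^u\ge u$ we get $h(\theta)\ge(a/\tau)e^{-b/\tau}\|\bs+\theta\bv\|_2\to\infty$. So $h$ takes the value $e^{c/\tau}h(0)$. It does so only once, since a convex function is strictly increasing wherever it exceeds $h(0)$. \qed

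\subsection{Proof of Lemma \ref{lem.confine}}

By construction, for $0\le k\le T$,
\begin{align}\label{eq.energy}
f(\bx_k)-\tau\ln\eta_k=\Psi_\tau(\bs_k)=\Psi_\tau(\bs_0)+k\tau/T .
\end{align}

\emph{Phase $j=0$.} Here $\tau=\Delta$. By convexity,
\begin{align*}
f(\bx_k)\le f(\zero)+\ip{\nabla f(\bx_k)}{\bx_k}\le f^*+2\tau .
\end{align*}
By \eqref{eq.energy}, $\tau\ln(\eta_T/\eta_k)\ge f(\bx_T)-f(\bx_k)-\tau\ge-3\tau$. Hence $\eta_T/\eta_k\ge e^{-3}$.

\emph{Phases $j\ge1$.} Now $\bs_0$ is the output of the previous phase. Thus $\bg=\nabla f(\bs_0)\in\cK^*$ and $\ip{\bg}{\bs_0}=2\tau$, and \eqref{eq.cert} gives $f(\bs_0)\le f^*+2\tau$. Since $\Psi_\tau(\bs_0)\le f(\bs_0)$, \eqref{eq.energy} implies
\begin{align}\label{eq.up}
f(\bx_k)\le f(\bs_0)+\tau+\tau\ln\eta_k .
\end{align}
Since $\bs_k-\bs_0\in\cK$, we have $\ip{\bg}{\bs_k}\ge2\tau$, and so
\begin{align*}
f(\bx_k)\ge f(\bs_0)+\ip{\bg}{\eta_k\bs_k-\bs_0}\ge f(\bs_0)+2\tau(\eta_k-1).
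\end{align*}
Together these give $2\eta_k-\ln\eta_k\le3$, which forces $e^{-3}<\eta_k<2$. Then \eqref{eq.up} yields $f(\bx_k)\le f^*+4\tau$, and $\eta_T/\eta_k\ge e^{-3}/2>1/41$. \qed

\subsection{Proof of Lemma \ref{lem.fail}}

For $k<T$, let $\bu_k=\eta_k\theta_k\bv_k\in\cK$, so that $\eta_k\bs_{k+1}=\bx_k+\bu_k$. Since $\Psi_\tau(\eta\bs)=\Psi_\tau(\bs)+\tau\ln\eta$, Lemma \ref{lem.psi} gives
\begin{align*}
\tau/T=\Psi_\tau(\bx_k+\bu_k)-f(\bx_k).
\end{align*}
Fix $\alpha\ge0$ and put $\bx'=(\bx_k+\bu_k)/(1+\alpha)$, so that $\bx'-\bx_k=(\bu_k-\alpha\bx_k)/(1+\alpha)$. Choose $\eta=1/(1+\alpha)$ in \eqref{eq.psi}. Using $\ip{\nabla f(\bx_k)}{\bu_k}<0$ and $\ip{\nabla f(\bx_k)}{\bx_k}=\tau$, we obtain
\begin{align*}
\tau/T&\le f(\bx')-f(\bx_k)+\tau\ln(1+\alpha)\\
&\le D_f(\bx',\bx_k)+\tau\Big(\ln(1+\alpha)-\frac{\alpha}{1+\alpha}\Big)\\
&\le D_f(\bx',\bx_k)+\tau\alpha^2/2 .
\end{align*}
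The last step holds because the bracket vanishes at $0$ and has derivative $\alpha/(1+\alpha)^2\le\alpha$. Therefore $\omega_\tau(\bx_k,\bu_k)\ge\tau/T$ for every $k<T$.

On the other hand, $\bx_T=\eta_T\bs_0+\sum_{k<T}(\eta_T/\eta_k)\bu_k$. For admissible $\bw$, Lemma \ref{lem.confine} gives
\begin{align*}
1\ge\ip{\bw}{\bx_T}\ge\frac1{41}\sum_{k<T}\ip{\bw}{\bu_k}.
\end{align*}
Some $k$ thus has $\ip{\bw}{\bu_k}\le41/T$, and $(\bx_k,\bu_k)$ is the required pair. \qed

\subsection{Proofs of Theorem \ref{thm.main} and Corollary \ref{cor.main}}

\emph{Termination.} By Assumption \ref{as.cone}, $\interior\cK^*$ is nonempty. Scale one of its elements $\bw$ to be $\tau$-admissible. On $\cK$, $\|\bu\|_2$ is bounded by a constant multiple of $\ip{\bw}{\bu}$. The gradient of a differentiable convex function is uniformly continuous on bounded sets. Hence $D_f(\bx+\bu,\bx)=o(1/T)$, uniformly over $\bx\in\cX_{4\tau}$ and $\bu\in\cK$ with $\ip{\bw}{\bu}\le41/T$. By Lemma \ref{lem.fail}, runs with large $T$ cannot fail. The properties of the output follow from \eqref{eq.cert} and $\tau_J\le\epsilon$.

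\emph{Number of calls.} If \eqref{eq.C} holds and a run fails, Lemma \ref{lem.fail} gives $\tau/T\le\frac12C(41/T)^2$. Every failed run therefore has $T\le841C(\tau)/\tau$. If the largest failed budget in a phase is $T$, the phase uses at most $1+2+\dots+2T<4T$ calls. If no run fails, it uses one call. Adding the initial call proves \eqref{eq.main}. For any preconditioner $\bw$, the vector $\bw/R_\bw(4\tau)$ is $\tau$-admissible and satisfies \eqref{eq.C} with $C=L_\bw R_\bw(4\tau)^2$. Thus $C(\tau)\le B(4\tau)$.

\emph{The corollary.} Since $\tau_J>\epsilon/2$, we have $\sum_{j\le J}1/\tau_j\le4/\epsilon$. The first claim follows because $B$ is nondecreasing. For the second, fix $\bw$ with $L_\bw<\infty$ and an index $i$. The phases $j<i$ cost an amount independent of $\epsilon$, and $\epsilon J\to0$. Hence
\begin{align*}
\limsup_{\epsilon\to0}\epsilon N(\epsilon)\le4c_0L_\bw R_\bw(4\tau_i)^2 .
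\end{align*}
By compactness, $R_\bw(4\tau_i)\to R_\bw(0)$ as $i\to\infty$. It remains to take the infimum over $\bw$. \qed

\subsection{Proof of Theorem \ref{thm.lower}}

Let $d=2k+1$, let $\bp$ be a unit vector, and let $f(\bx)=\frac12\|\bx-\bp\|_2^2$. A query $\bg$ is answered by the first applicable rule.
\begin{enumerate}
\item If an earlier answer $\bv$ has $\ip{\bg}{\bv}<0$, return it.
\item If $\ip{\bg}{\bp}\ge0$, report that $\bg\in\cK^*$.
\item Return $\bv=\bp/\sqrt{3k}+\be$, where $\be$ is a unit vector orthogonal to $\bp$, to all queries so far including $\bg$, and to the earlier vectors $\be$.
\end{enumerate}
At the end, let $\cK$ be generated by $\bp$ and the distinct answers $\bv_i$. These generators are linearly independent, so Assumption \ref{as.cone} holds. All reports are correct, since any later answer $\bv$ has $\ip{\bg}{\bv}=\ip{\bg}{\bp}/\sqrt{3k}\ge0$. The unique solution is $\bp$, and $f^*=0$.

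For $\bx=\sum_i\lambda_i\bv_i$, put $u=\sum_i\lambda_i/\sqrt{3k}$. By Cauchy--Schwarz,
\begin{align*}
2f(\bx)=(u-1)^2+\sum_i\lambda_i^2\ge(u-1)^2+3u^2\ge\tfrac34 .
\end{align*}

By the triangle inequality, $L_\bw\le1$ whenever $\ip{\bw}{\cdot}\ge\|\cdot\|_2$ on the generators. Note that $\|\bv_i\|_2\le2$. Choosing $\bw$ with $\ip{\bw}{\bp}=1$ and $\ip{\bw}{\bv_i}=2$ shows that $B(0)\le1$. Choosing $\bw=2\sqrt{3k}\,\bp$, and using $\ip{\bp}{\bx}\le3$ on $\cX_2$, shows that $B(2)\le108k$. \qed

\subsection{Proof of Theorem \ref{thm.roof}}

Here $D_f(\bX+\bU,\bX)=\frac12\|\cG(\bU)\|_2^2$. By the triangle inequality, $L_\bW\le1$ if and only if $\bW$ belongs to the convex set
\begin{align*}
{\cal W}=\{\bW:\bv^\top\bW\bv\ge\|\cG(\bv\bv^\top)\|_2~~\forall\bv\}.
\end{align*}
Elements of ${\cal W}$ are PSD, and adding a small multiple of the identity makes them positive definite without leaving ${\cal W}$. As \eqref{eq.B} is invariant under scaling of $\bW$,
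\begin{align*}
\sqrt{B(\delta)}=\inf_{\bW\in{\cal W}}\max_{\bX\in\cX_\delta}\ip{\bW}{\bX}=\max_{\bX\in\cX_\delta}\inf_{\bW\in{\cal W}}\ip{\bW}{\bX}.
\end{align*}
The second equality is the minimax theorem for a bilinear function on two convex sets, one of which is compact.

It remains to show that the inner infimum is $\Lambda(\bX)$. By homogeneity, assume $\tr\bX=1$. The convex hull ${\cal H}$ of the points $(\bv\bv^\top,\|\cG(\bv\bv^\top)\|_2)$ with $\|\bv\|_2=1$ is compact, and $\Lambda(\bX)=\max\{t:(\bX,t)\in{\cal H}\}$. So $\Lambda$ is concave and upper semicontinuous on the PSD matrices of trace one, and equals the infimum of its affine majorants there. On this set every affine function has the form $\ip{\bW}{\cdot}$, and it majorizes $\Lambda$ exactly when $\bW\in{\cal W}$. \qed

\subsection{Proof of Theorem \ref{thm.hard}}

Write $\|\bA\|_{2\to4}=\max_{\|\bv\|_2=1}\|\bA\bv\|_4$. We use the following reduction from \cite[Sec.~9]{barak2012}, which builds on \cite{harrow2013}. It is stated after rescaling the matrix and rounding its entries.

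\emph{For any $\Gamma\ge2$, a 3-CNF formula with $\ell$ variables and a linear number of clauses can be mapped, in time $\exp(\sqrt\ell\,\mathrm{polylog}(\ell)\log\Gamma)$, to a rational matrix $\bA$ such that $\|\bA\|_{2\to4}\ge\Gamma$ if the formula is satisfiable, and $\|\bA\|_{2\to4}\le1$ otherwise.}

By the sparsification lemma \cite{ipz2001}, the randomized ETH excludes randomized algorithms with running time $2^{o(\ell)}$ for such formulas. Suppose that an algorithm as in the theorem exists. Put $\kappa'=\sqrt\kappa\,(1+\sqrt{2\delta})$ and $M=\Gamma=2\lceil2\kappa'\ln(10\ell)\rceil$.

\emph{Step 1: one SDP for $M$ formulas.} Let $\bA_1,\dots,\bA_M$ be the matrices of $M$ formulas, and set $a_j=(1+\|\bA_j\|_{2\to4}^4)^{1/2}$. The variable $\bX$ has two diagonal blocks $\bX_j^+$ and $\bX_j^-$ for each $j$, of order equal to the number of columns of $\bA_j$. Take $\bC=\zero$. The $j$th group of measurements consists of $\tr\bX_j^++\tr\bX_j^-$, with target $1$, and of the diagonal entries of $\bA_j(\bX_j^+-\bX_j^-)\bA_j^\top$, with target $0$.

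The sublevel sets are bounded. For any unit vectors $\bq_j$, the block diagonal matrix with $\bX_j^\pm=\bq_j\bq_j^\top/2$ is a solution, of value $0$.

On $\bU\succeq\zero$, the $j$th group of measurements has Euclidean norm at most $a_j(\tr\bU_j^++\tr\bU_j^-)$. Hence the block diagonal matrix with blocks $a_j\mathbf{I}$ lies in ${\cal W}$. On $\cX_\delta$ we have $\tr\bX_j^++\tr\bX_j^-\le1+\sqrt{2\delta}$. It follows that
\begin{align}\label{eq.Bgadget}
\sqrt{B(\delta)}\le(1+\sqrt{2\delta})\sum_ja_j .
\end{align}

\emph{Step 2: a good preconditioner points to a satisfiable formula.} Let $\bW$ be the output of the algorithm, and let $\lambda_j$ be the largest eigenvalue of $(\bW_j^++\bW_j^-)/2$. Draw $j$ with probability proportional to $\lambda_j$. This distribution is unchanged by scaling $\bW$, so we may assume $L_\bW=1$ in the analysis.

Place a unit vector attaining $\|\bA_j\|_{2\to4}$ in either of the two blocks with index $j$. Its measurement vector has norm $a_j$, so $\bW\in{\cal W}$ gives $\lambda_j\ge a_j$. Taking $\bq_j$ to be the eigenvector of $\lambda_j$ gives $R_\bW(\delta)\ge\sum_j\lambda_j$. With \eqref{eq.Bgadget}, we get $\sum_j\lambda_j\le\kappa'\sum_ja_j$.

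Let $I$ index the satisfiable formulas, and suppose $I\ne\emptyset$. We have $a_j\ge\Gamma^2\ge2M$ for $j\in I$, and $a_j\le\sqrt2$ otherwise. Consequently
\begin{align*}
\Pr[j\in I]\ge\frac{\sum_{j\in I}a_j}{\kappa'\sum_ja_j}\ge\frac1{2\kappa'} .
\end{align*}
So $M/2$ independent draws all miss $I$ with probability at most $1/(10\ell)$. The eigenvalues can be approximated in polynomial time accurately enough to keep this probability below $1/(5\ell)$.

\emph{Step 3: solving 3-SAT.} Given a formula, maintain a list of $M/2$ partial assignments, all initially empty. In round $i$, extend each entry by both values of the $i$th variable. Apply Steps 1 and 2 to the $M$ restricted formulas, and keep the $M/2$ drawn assignments. After $\ell$ rounds, accept if some assignment in the list satisfies the formula.

Unsatisfiable formulas are never accepted. By a union bound, satisfiable ones are accepted with probability at least $4/5$. The running time is $\exp(\sqrt\ell\,\mathrm{polylog}(\ell))=2^{o(\ell)}$, contradicting the randomized ETH. \qed

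\subsection{Proof of Corollary \ref{cor.acute}}

We first show that
\begin{align}\label{eq.sqrtr}
\Lambda(\bX)^2\le\rank(\bX)\,\|\cG(\bX)\|_2^2 .
\end{align}
Let $\bX=\sum_j\bV_j$ with $\bV_j=\bv_j\bv_j^\top\ne\zero$. Each $\bv_j$ lies in the range of $\bX$. The numbers $t_j=\bv_j^\top\bX^\dagger\bv_j$ are positive and sum to $\rank(\bX)$, and $\bV_j/t_j\preceq\bX$ by Cauchy--Schwarz. Acuteness, applied to $\bV_j$ and $\bX-\bV_j/t_j$, gives
\begin{align*}
\sum_j\frac{\|\cG(\bV_j)\|_2^2}{t_j}\le\sum_j\ip{\cG(\bV_j)}{\cG(\bX)}=\|\cG(\bX)\|_2^2 .
\end{align*}
Another application of Cauchy--Schwarz proves \eqref{eq.sqrtr}.

On $\cX_{4\Delta}$ we have $\frac12\|\cG(\bX)-\bz\|_2^2\le5\Delta$, so $\|\cG(\bX)\|_2\le(1+\sqrt5)\|\bz\|_2$. Theorem \ref{thm.roof} then gives $B(4\Delta)\le11n\|\bz\|_2^2$. At a solution, $\ip{\nabla f(\bX)}{\bX}=0$ implies $\|\cG(\bX)\|_2^2\le\ip{\bz}{\cG(\bX)}$, so $\|\cG(\bX)\|_2\le\|\bz\|_2$ and $B(0)\le r\|\bz\|_2^2$. Both claims now follow from Corollary \ref{cor.main}, since $J+2={\cal O}(\Delta/\epsilon)$. \qed

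\subsection{Proof of Theorem \ref{thm.rank1}}

Write $\bX^*=t\bq\bq^\top$ with $\|\bq\|_2=1$. Let $\bP=\mathbf{I}-\bq\bq^\top$, and put
\begin{align*}
\rho=\rho(\tau)=\frac1t\max_{\bX\in\cX_{4\tau}}\ip{\bP}{\bX}>0 .
\end{align*}
The sets $\cX_{4\tau}$ shrink to $\{\bX^*\}$ as $\tau\to0$. Hence $\rho(\tau)\to0$, and for small $\tau$ we have $\rho\le1$ and $\bq^\top\bX\bq\in[t/2,2t]$ on $\cX_{4\tau}$. For such $\tau$, the matrix
\begin{align*}
\bW=\frac1{3t}\Big(\bq\bq^\top+\frac1\rho\bP\Big)
\end{align*}
is $\tau$-admissible.

Let $\bU\succeq\zero$, and put $b=\ip{\bW}{\bU}$, $a=\bq^\top\bU\bq$ and $c=\ip{\bP}{\bU}$. Then $a\le3tb$ and $c\le3t\rho b$. Positive semidefiniteness gives $\|\bP\bU\bq\|_2^2\le ac$, and therefore
\begin{align}\label{eq.trans}
\|\bU-a\bq\bq^\top\|_1\le2\sqrt{ac}+c\le9t\sqrt\rho\,b .
\end{align}
For $\bX\in\cX_{4\tau}$, choose $\alpha=a/(\bq^\top\bX\bq)\le6b$. Applying \eqref{eq.trans} to both $\bU$ and $\bX$, we find
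\begin{align*}
\|\bU-\alpha\bX\|_1\le9t\sqrt\rho\,(b+\alpha)\le63t\sqrt\rho\,b .
\end{align*}
Since $(\bX+\bU)/(1+\alpha)-\bX=(\bU-\alpha\bX)/(1+\alpha)$, smoothness and \eqref{eq.omega} give $\omega_\tau(\bX,\bU)\le\frac12(63^2Lt^2\rho+36\tau)b^2$. Thus
\begin{align*}
C(\tau)\le63^2Lt^2\rho(\tau)+36\tau .
\end{align*}
By Theorem \ref{thm.main}, each phase with small $\tau_j$ costs ${\cal O}(1+Lt^2\rho(\tau_j)/\tau_j)$ calls. The finitely many earlier phases are absorbed in $N_0$.

i) This follows from $\rho(\tau_j)\to0$ and $\sum_{j\le J}1/\tau_j\le4/\epsilon$.

ii) We have $\ip{\bP}{\bX}=\ip{\bP}{\bX-\bX^*}\le\|\bX-\bX^*\|_1$. So $t\rho(\tau)\le\sqrt{8\tau/\mu}$ for small $\tau$, and phase $j$ costs ${\cal O}(1+Lt/\sqrt{\mu\tau_j})$. The second terms form a geometric series.

iii) Optimality gives $\nabla f(\bX^*)\succeq\zero$ and $\nabla f(\bX^*)\bq=\zero$, so $\nabla f(\bX^*)\succeq\gamma\bP$. By convexity,
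\begin{align*}
f(\bX)-f^*\ge\ip{\nabla f(\bX^*)}{\bX}\ge\gamma\ip{\bP}{\bX}.
\end{align*}
Hence $t\rho(\tau)\le4\tau/\gamma$, and each phase costs ${\cal O}(1+Lt/\gamma)$. \qed

\end{document}
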